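# THE OPTIMAL BREAKDOWN POINT OF INSTRUMENTAL VARIABLES ESTIMATION WITH INDEPENDENT INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

Running head: Breakdown of instrumental variables

**Abstract.** We determine how much contamination a consistent instrumental variables estimator can withstand in the linear model with instruments independent of the errors. For a class of designs that allows continuous, discrete and exogenous regressors, the optimal asymptotic breakdown point is a total variation distance from independence. A single estimator without tuning constants attains it and is $\sqrt n$-consistent, with no moment condition on the errors. In the normal model with smallest canonical correlation $\rho$, the critical number of deletions and insertions is $(2n/\pi)\arcsin\rho$, and a 50% breakdown point against inserted outliers is possible exactly when $\rho\ge3/5$. For normal models the first threshold stays sharp under weak instruments, provided $n\rho^2$ grows faster than the number of instruments.

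Key words and phrases: Robustness, instrumental variables, breakdown point, implicit weighting, weak instruments.

## INTRODUCTION OF THE MODEL AND OF THE CONTAMINATION

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. For a signed measure $\sigma$, we write $\sigma_+$ for its positive part and $\|\sigma\|$ for the total mass of $|\sigma|$. For a finite measure $Q\neq0$ put $\bar Q=Q/\|Q\|$. Consider the model

$$Y_i=X_i'\beta^0+e_i,\qquad i=1,\dots,n,\tag{1}$$

with regressors $X_i\in R^p$ and instruments $Z_i\in R^q$, $q\ge p$. The intercept is absorbed in $e_i$. Let $P$ be the law of $(Y,X,Z)$, let $P_n$ be the empirical law, and put $r_\beta=y-x'\beta$.

**C1** *The observations are i.i.d. The vector $Z$ is independent of $e$ and is not concentrated on a hyperplane. Moreover, $E\|X\|<\infty$, and $E[X'v\,|\,Z]$ is nonconstant for every $v\ne0$.*

**Definition 1** *A law satisfying C1 is a regular model if it has bounded support and $\mathrm{cov}(X,Z)$ has rank $p$. It is a normal model if $(e,X,Z)$ has a nonsingular normal distribution.*

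The classical estimator is consistent at all these models. Our upper bounds on the breakdown point require consistency on only one of the two classes.

For $0\le a<1$ and $b\ge0$, let $\mathcal N_n(a,b)$ consist of all samples, in any order, obtained by deleting at most $an$ observations and inserting at most $bn$ arbitrary ones. The changes may depend on the data. We represent such a sample by the measure $Q$ giving mass $1/n$ to each of its points. Thus $Q=P_n-A+B$, where $A,B\ge0$, $\|A\|\le a$ and $\|B\|\le b$.

**Definition 2** *An estimator $\tilde\beta$ withstands a family $\mathcal N_n$ of contaminated samples if, for some $M<\infty$, we have $\sup_{\mathcal N_n}\|\tilde\beta\|\le M$ with probability tending to one. It breaks down if, for every $M$, the supremum exceeds $M$ with probability tending to one. Its breakdown point is the supremum of the $\varepsilon$ that it withstands in one of the following schemes:*

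- *deletion: $\mathcal N_n(\varepsilon,0)$;*
- *insertion: $\mathcal N_n(0,\varepsilon)$;*
- *replacement: the samples of size $n$ in $\mathcal N_n(\varepsilon,\varepsilon)$;*
- *editing: the union $\mathcal E_n(\varepsilon)$ of all $\mathcal N_n(a,b)$ with $a+b\le\varepsilon$.*

Probabilities are inner probabilities where necessary. Under insertion, the outliers form at most the fraction $\varepsilon/(1+\varepsilon)$ of the final sample.

**Remark 1** It matters that $M$ does not depend on $n$. Projecting an estimator onto the ball of radius $n$ preserves its consistency and makes it bounded for each $n$, without making it any more reliable.

## RECALLING ROBUST VERSIONS OF INSTRUMENTAL VARIABLES

For exogenous regressors in general position, the Least Median of Squares has breakdown point 50%, which no regression-equivariant estimator exceeds (Rousseeuw (1984), Rousseeuw and Leroy (1987)). For endogenous regressors, estimators with bounded influence were given by Krasker and Welsch (1985) and Wagenvoort and Waldmann (2002).

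Víšek (2009) carried the idea of implicit weighting over to this setting. His Instrumental Weighted Variables solve

$$\sum_{i=1}^n w\Big(\frac{k_i(\beta)-1}{n}\Big)Z_i\,(Y_i-X_i'\beta)=0,\tag{2}$$

where $k_i(\beta)$ is the rank of the $i$-th squared residual and $w$ is nonincreasing with $w(0)=1$. He proved consistency assuming that a population equation has a unique root. He also needed an inequality, his (36), which ties $w$ to the joint law of $X$ and $Z$. His Remark 7 notes that this may limit how far suspicious observations can be weighted down. We ask whether such a limit binds every estimator, and where exactly it lies.

**Remark 2** The roots of (2) are not protected against outlying instruments. In the model without intercept, fix any $\beta$ with nonzero residuals. Insert one point whose residual is nonzero and smallest in absolute value. The weights do not depend on its instrument vector, which can therefore be chosen to make $\beta$ a root.

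Cohen Freue et al. (2013) inserted a high-breakdown scatter matrix into the classical formula, and a 50% breakdown point has been attributed to the result (see Chu (2020)). Rohatgi and Syrgkanis (2022) obtained error $O(\sqrt\varepsilon)$ in polynomial time under mean independence and moment conditions. Their guarantee requires $\varepsilon$ to be below a small multiple of the fourth power of the instrument strength. Klooster and Zhelonkin (2024) constructed tests with bounded influence, and Jiao (2026) studied trimmed two-stage least squares on clean data. The sensitivity of standard estimators to deletions is documented by Broderick et al. (2020) and Young (2022). To our knowledge, the best attainable breakdown point has not been determined, even for the normal model.

## WHY THE INSTRUMENTS LIMIT THE ROBUSTNESS

For large $t$, the residual at $\beta=tv$ is essentially $-tX'v$. Suppose the data can be altered so that $X'v$ becomes independent of $Z$. A slight further change then produces an exact model with a huge coefficient, and a consistent estimator must report that coefficient.

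Arguments based on indistinguishable distributions are classical; see Donoho and Liu (1988), He and Simpson (1993) and, for weak instruments, Dufour (1997). We shall show that here this obstruction is the only one.

**C2** *The regressors split into three possibly empty blocks, $X=(U',V',W')'$. The block $W$ takes values in a finite set $F$. The block $V$ is a function of $Z$, and $V'v$ has no atoms for $v\ne0$. The block $U$ has a conditional Lebesgue density given $(e,Z,W)$.*

Call $v=(v_U',v_V',v_W')'\neq0$ *discrete* if $v_U=0$ and $v_V=0$.

**Definition 3** *For a random vector $T$, let $L$ be the law of $(T,Z)$. Let $\mathcal K(T)$ be the set of pairs $(a,b)$ such that some product $\Lambda=\mu\otimes\nu$ of finite measures satisfies*

$$\|(L-\Lambda)_+\|\le a,\qquad\|(\Lambda-L)_+\|\le b.$$

*The limit residuals are the variables $T=X'v$ with $v\ne0$ not discrete, and the pairs $T=(X'v,\,Y-X'u)$ with $v$ discrete and $u\in R^p$. The critical region $\mathcal K(P)$ is the union of $\mathcal K(T)$ over all limit residuals.*

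Taking image measures gives, for every measurable $f$,

$$\mathcal K(T)\subset\mathcal K(f(T)).\tag{3}$$

Theorem 2 shows that, under C1 and C2, the boundary of $\mathcal K(P)$ separates the contaminations that can be withstood from those that cannot. Theorems 3 and 4 give closed formulas and a finite-sample bound for normal models.

## THE MINIMUM SCALED DEPENDENCE

We use all step weights of the ordered residuals at once, together with indicators of the instruments. Put

$$D(Q,\beta)=\sup_{I,H}\big|\mathrm{cov}_{\bar Q}\big(1\{r_\beta\in I\},\,1\{z\in H\}\big)\big|,$$

where $I$ runs over half-lines and $H$ over half-spaces, open or closed.

Estimation by minimizing a measure of dependence goes back to Manski (1983); see also Brown and Wegkamp (2002) and Saengkyongam et al. (2022). Since $D$ is bounded, a remote $\beta$ may compete with $\beta^0$ on contaminated data while its residuals still depend on $Z$. We therefore multiply $D$ by one of the scales

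$$S_1(Q,\beta)=1+\|\beta\|,\qquad S_2(Q,\beta)=\inf\{t-s:\ \bar Q(s\le r_\beta\le t)>1/2\}.$$

The second is the shortest-half criterion of the Least Median of Squares.

**Definition 4** *For $j=1,2$, a Minimum Scaled Dependence estimate $\hat\beta^{(j)}$ is any $\beta$ satisfying*

$$D(Q,\beta)\,S_j(Q,\beta)\le2\inf_{u\in R^p}D(Q,u)\,S_j(Q,u).\tag{4}$$

The factor 2 only avoids the question of attainment. Solutions clearly exist when the infimum is positive. Suppose it is zero. On a given sample $D$ takes finitely many values, so either $D$ vanishes somewhere or $j=2$ and $\inf S_2=0$. In the latter case $S_2$ attains zero, being a minimum of finitely many nonnegative polyhedral convex functions.

Our bounds confine all solutions of (4) to a ball or an ellipsoid. For $j=2$ the solution set is regression-, scale- and affine-equivariant, and invariant under nonsingular affine maps of $Z$. When it is bounded, the centroid of its convex hull is an equivariant choice obeying the same bounds. For this version we need general position.

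**C3** *No hyperplane of the $(y,x)$-space has positive probability.*

## CONSISTENCY OF THE MINIMUM SCALED DEPENDENCE

Let $\mathcal C$ be the class of intersections of two half-spaces of $R^{1+p+q}$, and put $\xi_n=\sup_{G\in\mathcal C}|P_n(G)-P(G)|$. This class has Vapnik–Chervonenkis dimension $O(q)$. Hence, for an absolute constant $C$ and all $u>0$,

$$\Pr\big(\xi_n>C\sqrt{(q+u)/n}\big)\le e^{-u},\tag{5}$$

see Devroye and Lugosi (2001), Chapters 2–4.

The first lemma shows that no assumption of a unique root is needed.

**Lemma 1** *Under C1 there is $c>0$ such that $D(P,\beta)\ge ct/(1+t)$ for all $\beta$, where $t=\|\beta-\beta^0\|$.*

**Proof:** The function $v\mapsto\sup_H|\mathrm{cov}(X'v,1_H(Z))|$ is a seminorm. If it vanishes at $v$, the signed measure $G\mapsto\mathrm{cov}(X'v,1_G(Z))$ is zero by the Cramér–Wold theorem, so $v=0$ by C1. It is therefore at least some $\kappa>0$ on the unit sphere. Choose $M$ with

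$$E\big[\|X\|\,1\{\max(|e|,\|X\|)>M\}\big]\le\kappa/2.$$

Write $\beta=\beta^0+tv$ with $\|v\|=1$. Let $\psi$ be truncation at $\pm M(1+t)$, and put

$$\zeta=\psi(e-tX'v)-\psi(e)+tX'v.$$

Then $|\zeta|\le t\|X\|$, and $\zeta=0$ when $\max(|e|,\|X\|)\le M$. Thus $E|\zeta|\le t\kappa/2$. Since $\psi(e)$ is independent of $Z$,

$$\sup_H|\mathrm{cov}(\psi(r_\beta),1_H(Z))|\ge t\kappa/2.$$

Writing $\psi$ as a constant plus an integral of indicators of half-lines bounds the left side by $2M(1+t)D(P,\beta)$. □

**Lemma 2** *Let C1 hold. There is a constant $K$, depending only on $P$, such that on every sample $Q$*

$$\big(1+\|\hat\beta^{(1)}-\beta^0\|\big)\,D(Q,\hat\beta^{(1)})\le K\,D(Q,\beta^0).$$

*Under C3 the same holds for $\hat\beta^{(2)}$ whenever $Q\in\mathcal E_n(\varepsilon)$, $\varepsilon<1$ and $\xi_n\le(1-\varepsilon)/4$. In this case $K$ depends also on $\varepsilon$.*

**Proof:** For $j=1$, (4) gives the claim with $K=2(1+\|\beta^0\|)^2$.

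For $j=2$ put $h=(1-\varepsilon)/4$. There is $c>0$ such that every slab of width at most $c$ in the $(y,x)$-space has probability at most $h$. Otherwise there would be slabs of probability above $h$ with widths tending to zero. They all meet a fixed ball, so a subsequence would converge to a hyperplane of probability at least $h$.

The slab $\{s\le r_\beta\le t\}$ has width $(t-s)/\sqrt{1+\|\beta\|^2}$. Lemma 7 of the Appendix thus gives $S_2(Q,\beta)\ge c\sqrt{1+\|\beta\|^2}$. It also bounds $S_2(Q,\beta^0)$ by the length of any interval containing $e$ with probability above $1-h$. Now apply (4). □

**Theorem 1** *Let C1 hold, and also C3 if $j=2$. There are $c,C>0$, depending only on $P$, such that whenever $\varepsilon+\xi_n\le c$,*

$$\sup_{\mathcal E_n(\varepsilon)}\|\hat\beta^{(j)}-\beta^0\|\le C(\varepsilon+\xi_n).$$

*In particular, $\hat\beta^{(j)}$ is $\sqrt n$-consistent on clean data.*

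**Proof:** Take $c\le1/8$, so that Lemma 2 applies with the constant $K$ belonging to $\varepsilon=1/2$. Put $t=\|\hat\beta^{(j)}-\beta^0\|$. As $D(P,\beta^0)=0$, Lemmas 2 and 7 give

$$D(P,\hat\beta^{(j)})\le3(K+1)(\varepsilon+\xi_n).$$

By Lemma 1, $t/(1+t)$ is at most a constant times $\varepsilon+\xi_n$. For small $c$ this forces $t\le1$, and the bound follows. The last assertion follows from (5). □

## THE OPTIMAL BREAKDOWN POINT

The main step is to show that contamination outside $\mathcal K(P)$ cannot make any remote residual look independent of the instruments.

**Lemma 3** *Let C1 and C2 hold, $a<1$ and $(a,b)\notin\mathcal K(P)$. There is $\eta>0$ such that, with probability tending to one, $D(Q,\beta)\ge\eta$ for all $Q\in\mathcal N_n(a,b)$ and all $\|\beta\|\ge1/\eta$.*

**Proof:** Almost surely $P_n\to P$ weakly. It therefore suffices to find $\eta$ for which the conclusion holds whenever $P_n$ is carried by $\{w\in F\}$ and lies within Prokhorov distance $\eta$ of $P$.

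Suppose there is no such $\eta$. Then there are laws $\tilde P_k\to P$ carried by $\{w\in F\}$, measures $Q_k=\tilde P_k-A_k+B_k$, and vectors $\beta_k$ with

$$\|A_k\|\le a,\qquad\|B_k\|\le b,\qquad\|\beta_k\|\to\infty,\qquad D(Q_k,\beta_k)\to0.$$

We shall rescale the residuals, follow separately the groups into which they split, and obtain a product measure in the limit. We pass to subsequences freely.

*Rescaling.* Write $x=(x_c',w')'$, and correspondingly $\beta_k=(\gamma_k',\delta_k')'$. Put $s_k=1+\|\gamma_k\|$. We may assume that $1/s_k\to\alpha$, that $\gamma_k/s_k\to\gamma$, and that $(w-\tilde w)'\delta_k/s_k$ converges in $[-\infty,\infty]$ for all $w,\tilde w\in F$.

Finiteness of the last limit is an equivalence relation on $F$. Let $F_1,\dots,F_m$ be its classes, with representatives $w_1,\dots,w_m$. (If $W$ is absent, $m=1$ and all terms in $w$ vanish.) Let $\mathcal S$ be the span of all differences within classes. The orthogonal projection of $\delta_k/s_k$ onto $\mathcal S$ converges to some $\delta$. Define

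$$t_{kl}=(r_{\beta_k}+w_l'\delta_k)/s_k,\qquad l=1,\dots,m.$$

On $\{w\in F_l\}$ this function converges locally uniformly to $\alpha y-x_c'\gamma-(w-w_l)'\delta$. On $\{w\in F\setminus F_l\}$ its absolute value tends to infinity locally uniformly.

*Passing to the limit.* For a finite measure $\sigma$ on the sample space, define $\sigma^{[k]}$ on $\{1,\dots,m\}\times R\times R^q$ by

$$\int f\,d\sigma^{[k]}=\sum_{l=1}^m\int f(l,t_{kl},z)\,d\sigma.$$

Vague convergence below means convergence of integrals of continuous functions with compact support. By the previous step, $\tilde P_k^{[k]}$ converges vaguely to the law $L$ of $(T,Z)$, where

$$T=\big(J,\ \alpha Y-X_c'\gamma-(W-w_J)'\delta\big)$$

and $J$ is the index of the class of $W$. We may assume that $A_k^{[k]}\to A$ and $B_k^{[k]}\to B$ vaguely.

For $l\ne l'$, the difference $t_{kl}-t_{kl'}$ is a constant whose absolute value tends to infinity. So for fixed $M$ and large $k$, at every point of the sample space at most one $t_{kl}$ lies in $[-M,M]$. Hence $\|A\|\le a$ and $\|B\|\le b$, and $Q_k^{[k]}$ converges vaguely to $\Lambda=L-A+B$.

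*The limit is a product.* We may assume that the $(l,t)$-marginals of $Q_k^{[k]}$ and the $z$-marginals of $\bar Q_k$ converge vaguely to finite measures $\mu$ and $\nu$. Take smooth compactly supported functions $f(l,t)$ and $g(z)$. As a function of $r_{\beta_k}$, the sum $f_k=\sum_lf(l,t_{kl})$ has total variation bounded in $k$. Lemma 8 gives

$$\int f_k\,g\,dQ_k=\int f_k\,dQ_k\int g\,d\bar Q_k+o(1).$$

In the limit, $\int fg\,d\Lambda=\int f\,d\mu\int g\,d\nu$. Thus $\Lambda=\mu\otimes\nu$ and $(a,b)\in\mathcal K(T)$.

*The contradiction.* Put $u=(\gamma',\delta')'$. Then $\alpha Y-X'u$ is a function of $T$.

If $\alpha=0$, then $\|\gamma\|=1$. So $u$ is not discrete, and the limit residual $X'u$ is a function of $T$.

If $\alpha>0$, then $\gamma_k$ is bounded. Hence $\|\delta_k\|\to\infty$, while the projection of $\delta_k$ onto $\mathcal S$ stays bounded. So there is $v_W\ne0$ orthogonal to $\mathcal S$. For the corresponding discrete $v$, the variable $X'v$ is a function of $J$. The limit residual $(X'v,\,Y-X'u/\alpha)$ is then a function of $T$.

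In both cases (3) gives $(a,b)\in\mathcal K(P)$, a contradiction. □

**Lemma 4** *Let C1 and C2 hold, $a<1$ and $(a,b)\in\mathcal K(P)$. For every $\eta\in(0,1-a)$ there is a finite measure $Q$ with*

$$\|(P-Q)_+\|\le a+\eta,\qquad\|(Q-P)_+\|\le b+\eta,$$

*such that $\bar Q$ is a regular model whose coefficient $\beta$ satisfies $\|\beta\|>1/\eta$. If $P$ satisfies C3, so does $\bar Q$.*

**Proof:** Let $(a,b)\in\mathcal K(T)$ for a limit residual $T$ with direction $v$. We first find an arbitrarily large $\beta$ with $(a+\eta/2,b+\eta/2)\in\mathcal K(r_\beta)$.

If $T=(X'v,Y-X'u)$, take $\beta=u+tv$ with $t$ large and use (3).

If $v_U\ne0$, take $\beta=\beta^0+tv$, so that $-r_\beta/t=X'v-e/t$. Given $(e,Z,W)$, the variable $X'v$ has a density. By continuity of translation in $L_1$ and dominated convergence, the law of $(-r_\beta/t,Z)$ tends to that of $(X'v,Z)$ in total variation as $t\to\infty$.

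The case $v_U=0$, $v_V\ne0$ cannot occur. Here $X'v=\varphi(Z)+W'v_W$ has no atoms. Given a product $\mu\otimes\nu$, consider the pairs $(t,z)$ such that $t-\varphi(z)\in\{w'v_W:w\in F\}$ and $t$ is not an atom of $\mu$. This set carries the law of $(X'v,Z)$, and it is null for $\mu\otimes\nu$ by Fubini's theorem. This would force $a\ge1$.

Now fix such a $\beta$. Let $L$ be the law of $(r_\beta,Z)$ and $\Lambda=\mu\otimes\nu\ne0$ the corresponding product. If C3 holds, remove the atoms of $\mu$. This increases neither positive part, because $r_\beta$ has no atoms. Add to $\nu$ a small multiple of the law of $Z$, and then restrict $\mu$ and $\nu$ to large balls. At an arbitrarily small cost, $\Lambda$ now has bounded support and $\nu$ is not concentrated on a hyperplane. Put

$$dP^*=(1-\theta)\,1\{\|x\|\le1/\theta\}\,\frac{d(L\wedge\Lambda)}{dL}(r_\beta,z)\,dP,$$

and let $L^*$ be the $(r_\beta,z)$-marginal of $P^*$. Then $\Lambda-L^*\ge\theta\Lambda$. For small $\theta>0$ we have $\|P-P^*\|\le a+\eta$ and $\|\Lambda-L^*\|\le b+\eta$.

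Let $\tilde z$ consist of the first $p$ coordinates of $z$, centred under $\bar\nu$. Lift $\Lambda-L^*$ to a measure $B$ on the sample space by setting

$$x=M\tilde z+\zeta,\qquad y=r+x'\beta,$$

where $\zeta$ is independent and uniform on the unit ball. Put $Q=P^*+B$. It has bounded support, satisfies both inequalities, and has $(r_\beta,z)$-marginal $\Lambda$. Moreover,

$$\int x\tilde z'\,dQ=\int x\tilde z'\,dP^*+M\int\tilde z\tilde z'\,d(\Lambda-L^*).$$

The last integral is positive definite, so the sum is nonsingular for large $M$. Thus $\bar Q$ is a regular model.

Finally, every hyperplane of the $(y,x)$-space has the form $\{\alpha r_\beta+x'v=c\}$. If $v\ne0$, it is $B$-null because $\zeta$ has a density. If $v=0$ and C3 holds, it is $B$-null because $\mu$ has no atoms. As $P^*\le P$, C3 passes to $\bar Q$. □

**Theorem 2** *Let C1 and C2 hold, $0\le a<1$ and $b\ge0$.*

*(i) If $(a,b)\notin\mathcal K(P)$, then $\hat\beta^{(1)}$ withstands $\mathcal N_n(a,b)$. If in addition C3 holds and $a+b<1$, so does $\hat\beta^{(2)}$.*

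*(ii) If $(a,b)\in\mathcal K(P)$, $a<a'<1$ and $b<b'$, then every estimator consistent at all regular models breaks down on $\mathcal N_n(a',b')$. Under C3, consistency at the regular models satisfying C3 suffices.*

*(iii) If $a+b>1$, every regression-equivariant estimator breaks down on $\mathcal N_n(a,b)$.*

**Proof:** (i) Use Lemmas 2 and 3 and $D\le1$. With probability tending to one, every estimate on every sample of $\mathcal N_n(a,b)$ satisfies $\|\hat\beta^{(j)}\|<1/\eta$ or $\|\hat\beta^{(j)}-\beta^0\|\le K/\eta$.

(ii) Take $Q$ from Lemma 4 with $\eta<\min(a'-a,\,b'-b)$. Lemma 9 produces an i.i.d. sample from $\bar Q$ which lies in $\mathcal N_n(a',b')$ with probability tending to one. On this sample the estimator converges in probability to a vector of norm above $1/\eta$. Since $\eta$ is arbitrarily small, the estimator breaks down.

(iii) This is the usual equivariance argument. Keep the first $\lceil(1-a)n\rceil$ observations, and insert a copy of each with $Y_i$ changed to $Y_i+X_i'u$. For large $n$ this sample lies in $\mathcal N_n(a,b)$. So does the sample obtained from it by subtracting $x'u$ from every response. The two estimates differ by $u$, which is arbitrary. □

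**Corollary 1** *Let C1 and C2 hold. Among estimators consistent at all regular models, the largest breakdown points for editing and replacement are*

$$\varepsilon_{\rm ed}=\inf_{T,\,\Lambda}\|L_T-\Lambda\|,\qquad\varepsilon_{\rm rep}=\inf_{T,\,\|\Lambda\|=1}\tfrac12\|L_T-\Lambda\|.$$

*Here $T$ runs over the limit residuals, $L_T$ is the law of $(T,Z)$, and $\Lambda$ runs over product measures. Both values are attained by $\hat\beta^{(1)}$.*

*Under C3, the estimator $\hat\beta^{(2)}$ attains $\varepsilon_{\rm ed}$ and $\min(\varepsilon_{\rm rep},1/2)$. These values are optimal among regression-equivariant estimators consistent at the regular models satisfying C3.*

**Proof:** The number $\varepsilon_{\rm ed}$ is the infimum of $a+b$ over $\mathcal K(P)$. It is at most 1, because $\Lambda=0$ is allowed. For $\varepsilon<\varepsilon_{\rm ed}$, cover $\mathcal E_n(\varepsilon)$ by finitely many $\mathcal N_n(a,b)$ with $a+b<\varepsilon_{\rm ed}$ and apply (i). For $\varepsilon>\varepsilon_{\rm ed}$ apply (ii).

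By inequality (10) of the Appendix, $\varepsilon_{\rm rep}=\inf\{\varepsilon:(\varepsilon,\varepsilon)\in\mathcal K(P)\}$, so (i) gives attainment. For the upper bound, repeat the proof of (ii), applying Lemma 9 to $\bar Q$ and using (10). The new sample then has size $n$. The equivariant bound $1/2$ follows as in (iii), by shifting half of the original observations. □

**Remark 3** Let $X$ and $Z$ be binary, so that $\mathcal K(P)=\mathcal K((X,Y))$. Let $L_z$ be the law of $(X,Y)$ given $Z=z$. Put $p_z=P(Z=z)$ and $d=\frac12\|L_1-L_0\|$. Then

$$\min(p_0,p_1)\,d\le\varepsilon_{\rm ed}\le2\min(p_0,p_1)\,d.$$

For the upper bound, give the smaller arm the conditional law of the larger. For the lower bound, the two slices of a product are, after relabelling, $\mu$ and $c\mu$ with $c\le1$. The distance is then at least $\|p_1L_1-cp_0L_0\|\ge p_1d$.

In a randomized experiment without defiers, $d$ is the share of compliers. The critical number of changes is thus between one and two times the expected number of compliers in the smaller arm.

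## NORMAL MODELS AND WEAK INSTRUMENTS

A normal model satisfies C2 with $X=U$, and it satisfies C3. Put $\sigma^2=\mathrm{var}(e)$ and $\|v\|_X^2=\mathrm{var}(X'v)$. Let $\rho\in(0,1)$ be the smallest canonical correlation, that is, the minimum over $v\neq0$ of the multiple correlation of $X'v$ with $Z$. Define the increasing functions

$$\tau(\rho)=\frac2\pi\arcsin\rho,\qquad\lambda(\rho)=\sqrt{\frac{1+\rho}{1-\rho}}.$$

Note that $2\rho/\pi\le\tau(\rho)\le\rho$. The quantity $1-1/\lambda(\rho)$ appears as the mixture index of fit of a bivariate normal law in Rudas et al. (1994). The problem of covering a law by a product measure corresponds to the order-infinity case of the dependence measure of Lapidoth and Pfister (2019). We prove the facts we need.

**Lemma 5** *Let $(T,Z)$, with $T$ scalar, have a normal law $L$ with multiple correlation $\varrho\in(0,1)$. Then, over product measures $\Lambda$,*

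$$\min\|L-\Lambda\|=\tau(\varrho),\qquad\max_{\Lambda\le L}\|\Lambda\|=1/\lambda(\varrho),\qquad\min_{\Lambda\ge L}\|\Lambda\|=\lambda(\varrho).$$

*Each extremum is attained by a multiple of a normal law.*

**Proof:** Standardize $T$. Transform $Z$ affinely to $(Z^*,Z^\perp)$, where $Z^*$ is standard normal, $\mathrm{corr}(T,Z^*)=\varrho$, and $Z^\perp$ is independent of $(T,Z^*)$. A product measure can be projected to $(t,z^*)$, or multiplied by the law of $Z^\perp$. So we may assume $Z=Z^*$. Let $\phi$ be the density of $L$, and let $\Lambda_s$ have density

$$\phi(0,0)\exp\{-(t^2+z^2)/(2s)\},\qquad\text{so that}\quad\|\Lambda_s\|=s/\sqrt{1-\varrho^2}.$$

The covariance matrix of $L$ has eigenvalues $1\pm\varrho$. Hence $\Lambda_{1-\varrho}\le L\le\Lambda_{1+\varrho}$, and these two products have the stated masses.

For $s=1-\varrho^2$ we have $dL/d\Lambda_s=\exp(\varrho tz/s)$. Since $\mathrm{sgn}(tz)$ integrates to zero under $\Lambda_s$, Sheppard's formula gives $\|L-\Lambda_s\|=E\,\mathrm{sgn}(TZ^*)=\tau(\varrho)$.

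It remains to show that no product does better. For every real $m$, with $\Phi$ the standard normal distribution function,

$$E\big[\mathrm{sgn}(T-m)\,\mathrm{sgn}(\varrho Z^*-m)\big]=E\Big[2\Phi\Big(\frac{|\varrho Z^*-m|}{\sqrt{1-\varrho^2}}\Big)-1\Big]\ge\tau(\varrho),\tag{6}$$

because $|\varrho Z^*-m|$ is stochastically smallest at $m=0$. Given $\Lambda=\mu\otimes\nu$, let $m$ be a median of $\mu$. Choose the value of $\mathrm{sgn}(t-m)$ at $t=m$ in $[-1,1]$ so that its $\mu$-integral vanishes. The product of signs in (6) then integrates to zero under $\Lambda$, which gives $\|L-\Lambda\|\ge\tau(\varrho)$.

Let $f$ and $g$ be the densities of the absolutely continuous parts of $\mu$ and $\nu$, set to zero outside their Lebesgue points. If $\Lambda\ge L$, then $f(t)g(z)\ge\phi(t,z)$ almost everywhere. Averaging over small squares extends this to all pairs of Lebesgue points. By the Cauchy–Schwarz inequality,

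$$\|\Lambda\|\ge\int f\int g\ge\Big(\int\sqrt{\phi(t,t)}\,dt\Big)^2=\lambda(\varrho).$$

If $0\neq\Lambda\le L$, then $\mu$ and $\nu$ are absolutely continuous. The same averaging gives, for all $t$ and $z$,

$$f(t)g(-z)\le\phi(t,-z)\le h\big((t+z)/2\big)^2,\qquad h(u)=\sqrt{\phi(u,-u)}.$$

By the Prékopa–Leindler inequality (Prékopa (1973)), such a pointwise bound implies $\int f\int g\le(\int h)^2$. The right side equals $1/\lambda(\varrho)$. □

**Lemma 6** *Let $P$ be a normal model and $t>0$. There is $\beta$ with $\|\beta-\beta^0\|_X=t\sigma$ such that the multiple correlation $\varrho$ of $r_\beta$ with $Z$ satisfies*

$$0<\varrho\le\rho t/\sqrt{1+t^2}.$$

*Let $L$ be the law of $(r_\beta,Z)$, let $\Lambda$ be one of the three extremal products of Lemma 5, and put $dQ=(d\Lambda/dL)(r_\beta,z)\,dP$. Then $\bar Q$ is a normal model with coefficient $\beta$. For the product minimizing $\|L-\Lambda\|$, the covariance matrices and canonical correlations satisfy*

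$$(1-\rho)\Sigma_P\preceq\Sigma_{\bar Q}\preceq2\Sigma_P,\qquad\rho(\bar Q)\ge\frac{\rho\sqrt{(1-\rho)/2}}{(1+t)^2}.\tag{7}$$

**Proof:** Normalize so that $\sigma=1$ and $X$ and $Z$ have identity covariance matrices. Then $\Gamma=\mathrm{cov}(X,Z)$ has smallest singular value $\rho$. Choose a unit vector $v$ with $\|\Gamma'v\|=\rho$ and $\mathrm{cov}(e,X'v)\le0$. Put $\beta=\beta^0+tv$ and $r=r_\beta=e-tX'v$. Then $\mathrm{var}(r)\ge1+t^2$, which gives the bound on $\varrho$. Also $\mathrm{cov}(e,r\,|\,Z)=\mathrm{cov}(e,r)\ge1$.

Under $P$ write $X=\text{const}+AZ+cr+\zeta$, with $\zeta$ normal and independent of $(r,Z)$. The same representation holds under $\bar Q$, where $r$ and $Z$ are independent and normal. So $\bar Q$ is a normal model provided $A$ has rank $p$.

Taking covariances with $Z$ under $P$ gives

$$A=(I+tcv')\Gamma,\qquad c=\frac{\mathrm{cov}(X,r\,|\,Z)}{\mathrm{var}(r\,|\,Z)}.$$

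Since $1+tv'c=\mathrm{cov}(e,r)/\mathrm{var}(r\,|\,Z)>0$, we have

$$(I+tcv')^{-1}=I-t\,\mathrm{cov}(X,r\,|\,Z)\,v'/\mathrm{cov}(e,r).$$

This matrix has norm at most $1+t(1+t)\le(1+t)^2$. So the smallest singular value of $A$ is at least $\rho/(1+t)^2$.

For $s=1-\varrho^2$, the matrix $sI$ lies between $1-\varrho$ and $1+\varrho$ times the covariance matrix of the standardized pair $(r,Z^*)$. The laws of $Z^\perp$ and $\zeta$ are unchanged. This gives the first part of (7). The second part follows from it and from $E_{\bar Q}[X\,|\,Z]=\text{const}+AZ$. □

**Theorem 3** *Let $P$ be a normal model. Among estimators consistent at all normal models, the largest breakdown points at $P$ are*

| editing | deletion | insertion |
|:-:|:-:|:-:|
| $\dfrac2\pi\arcsin\rho$ | $1-\sqrt{\dfrac{1-\rho}{1+\rho}}$ | $\sqrt{\dfrac{1+\rho}{1-\rho}}-1$ |

*The estimator $\hat\beta^{(1)}$ attains all three. The estimator $\hat\beta^{(2)}$ attains the first two. For insertion it attains $\min(1,\lambda(\rho)-1)$, which is optimal under regression equivariance.*

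*Moreover, for every $\varepsilon\in(0,1)$, any estimator $\tilde\beta$ consistent at all normal models satisfies*

$$\sup_{\mathcal E_n(\varepsilon)}\|\tilde\beta-\beta^0\|_X\ge\sigma\varepsilon/\rho-o_P(1).\tag{8}$$

**Proof:** Every limit residual $X'v$ has multiple correlation at least $\rho$ with $Z$. So attainment follows from Lemma 5, Theorem 2(i) and Corollary 1. The equivariant bound 1 is Theorem 2(iii).

For the other upper bounds take $Q$ from Lemma 6. The positive parts of $P-Q$ and $Q-P$ have the same masses as those of $L-\Lambda$ and $\Lambda-L$, and $\varrho<\rho$. By Lemma 9, any $\varepsilon$ above the tabulated value suffices to produce an i.i.d. sample from $\bar Q$ in the respective scheme. On that sample the estimator converges to $\beta$, and $t$ is arbitrary.

For (8) take $t=\varepsilon/\rho$. Then $\|P-Q\|=\tau(\varrho)\le\varrho<\varepsilon$, and Lemma 9 applies again. □

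**Remark 4** As a fraction of the final sample, the limit for inserted outliers is $1-1/\lambda(\rho)$. It reaches 50% exactly when $\rho\ge3/5$. It is 42.3% at $\rho=1/2$, the correlation in the simulations of Víšek (2009), and 9.5% at $\rho=0.1$. The bound applies in particular to the estimator of Cohen Freue et al. (2013), whatever the breakdown point of the scatter matrix it uses.

The next theorem matches the order of (8) at any fixed fraction of the critical level. Its constant depends neither on the dimensions nor on the strength of the instruments.

**Theorem 4** *For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, with the following property. For every normal model and every $n$, whenever $\varepsilon+4\xi_n\le(1-\eta)\tau(\rho)$,*

$$\sup_{\mathcal E_n(\varepsilon)}\|\hat\beta^{(2)}-\beta^0\|_X\le C_\eta\,\sigma\,\frac{\varepsilon+\xi_n}{\rho}.$$

**Proof:** Put $\omega=\varepsilon+4\xi_n$. Fix $Q\in\mathcal E_n(\varepsilon)$ and a solution $\beta\ne\beta^0$ of (4). Let $t=\|\beta-\beta^0\|_X$. Let $s$ be the standard deviation of $r_\beta$ under $P$, and $\varrho$ its multiple correlation with $Z$. Then $s\le\sigma+t$ and $\varrho s\ge\rho t$.

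With $h=(1-\varepsilon)/4$ we have $h\ge\eta/4$ and $\xi_n\le h$. Lemma 7 gives

$$S_2(Q,\beta)\ge\sqrt{2\pi}\,hs,\qquad S_2(Q,\beta^0)\le2\sigma\,\Phi^{-1}(1-h/4),\qquad D(Q,\beta^0)\le3\omega.$$

Hence (4) yields $s\,D(Q,\beta)\le K_\eta\sigma\omega$, with $K_\eta$ depending only on $\eta$.

Let $T$ be $r_\beta$ standardized under $P$, and let $Z^*$ be as in Lemma 5. Let $m$ be a median of $T$ under $\bar Q$. Put $f=\mathrm{sgn}(T-m)$, with the value at $m$ chosen so that $\int f\,dQ=0$, and put $g=2\cdot1\{\varrho Z^*\ge m\}-1$.

The function $f$ is a convex combination of $2\cdot1\{T>m\}-1$ and $2\cdot1\{T\ge m\}-1$. As $\|Q\|\le2$, it follows that

$$\int fg\,dQ=\|Q\|\,\mathrm{cov}_{\bar Q}(f,g)\le8D(Q,\beta).$$

Splitting into four quadrants gives $|\int fg\,d(P_n-P)|\le4\xi_n$. Also $|\int fg\,d(Q-P_n)|\le\varepsilon$. So (6) shows that $8D(Q,\beta)\ge\tau(\varrho)-\omega$, and therefore

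$$(\tau(\varrho)-\omega)\,s\le8K_\eta\sigma\omega.\tag{9}$$

Suppose first that $\tau(\varrho)\ge(1-\eta/2)\tau(\rho)$. Then $\omega\le(1-\eta/2)\tau(\varrho)$, and (9) gives $\tau(\varrho)s\le16K_\eta\sigma\omega/\eta$.

Suppose next that $\tau(\varrho)<(1-\eta/2)\tau(\rho)$. For $0<k<1$ the ratio $\sin(k\theta)/\sin\theta$ increases on $(0,\pi/2]$, so $\varrho/\rho\le c:=\cos(\pi\eta/4)$. Hence $t\le cs$ and $s\le\sigma/(1-c)$. Now (9) gives $\tau(\varrho)s\le\big(8K_\eta+(1-c)^{-1}\big)\sigma\omega$.

In both cases the claim follows from $\tau(\varrho)s\ge2\rho t/\pi$. □

Call a sequence of normal models and sample sizes *identified* if $n\rho^2/q\to\infty$. The dimensions may vary along the sequence. Measure the error of $\tilde\beta$ by $\|\tilde\beta-\beta^0\|_X/\sigma$. By Theorem 4 and (5), $\hat\beta^{(2)}$ is consistent in this sense along every identified sequence.

**Corollary 2** *Consider an identified sequence with $\rho\to0$, and fix $\eta\in(0,1)$.*

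*(i) Under at most $(1-\eta)\frac2\pi n\rho$ deletions and insertions in total, the maximal error of $\hat\beta^{(2)}$ is bounded by a constant with probability tending to one.*

*(ii) Under at most $(1+\eta)\frac2\pi n\rho$ such changes, the maximal error of any estimator consistent along all identified sequences tends to infinity in probability.*

**Proof:** By (5), $\xi_n=o_P(\rho)$. So (i) follows from Theorem 4 with $\eta/2$ in place of $\eta$.

For (ii), fix $t$. For each $n$ take the measure $Q$ of Lemma 6 that satisfies (7). Its mass $\sqrt{1-\varrho^2}$ tends to one. By Lemma 9, a sample of size $\lfloor n\|Q\|\rfloor$ from $\bar Q$ is reached with at most

$$n\tau(\rho)+O_P(\sqrt n)=(1+o_P(1))\tfrac2\pi n\rho$$

changes. By (7), the models $\bar Q$ form an identified sequence. Their norms $\|\cdot\|_X$ are uniformly equivalent to the original ones, and their error variances are at most $2(1+t)^2\sigma^2$. Consistency along this sequence makes the error relative to $\beta^0$ equal to $t+o_P(1)$. Since $t$ is arbitrary, (ii) follows. □

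For one regressor, with concentration parameter $\mu^2=n\rho^2/(1-\rho^2)$, the critical number of changes is thus asymptotic to $\frac2\pi\sqrt{n\mu^2}$. For $n=100{,}000$ and $\mu^2=100$ this expression is about 2000, or 2% of the data.

## CONCLUDING REMARKS

The tension between instruments and robustness noticed by Víšek (2009) belongs to the estimation problem itself. Under C1 and C2 it is measured exactly by the distance of the limit residuals from independence. At a normal model, demanding consistency under all of C1 costs nothing: the three limits of Theorem 3 already bind estimators consistent only at normal models.

Nor does the optimal breakdown point cost efficiency relative to the classical estimator. On a sample of size $N$, report two-stage least squares if it lies within $N^{-1/4}$ of $\hat\beta^{(1)}$, and $\hat\beta^{(1)}$ otherwise. This rule withstands whatever $\hat\beta^{(1)}$ withstands. By Theorem 1, on clean data it equals two-stage least squares with probability tending to one whenever the latter is $\sqrt n$-consistent.

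Three restrictions remain. First, the upper bounds apply also to estimators designed for weaker exogeneity conditions, but attainment is proved only for instruments independent of the errors. Second, the results for the equivariant version need C3, which excludes discrete regressors. Third, we give no algorithm for (4) that is efficient in high dimension.

## APPENDIX

For a probability measure $\tilde P$ and a finite measure $Q\ne0$,

$$\tfrac12\|\bar Q-\tilde P\|\le\max\big(\|(\tilde P-Q)_+\|,\ \|(Q-\tilde P)_+\|\big).\tag{10}$$

Indeed, the left side equals both $\|(\tilde P-\bar Q)_+\|$ and $\|(\bar Q-\tilde P)_+\|$, and either $\bar Q\ge Q$ or $\bar Q\le Q$.

**Lemma 7** *Let $Q\in\mathcal E_n(\varepsilon)$ with $\varepsilon<1$. Then $|D(Q,\beta)-D(P,\beta)|\le3(\varepsilon+\xi_n)$ for all $\beta$. If moreover $\xi_n\le h=(1-\varepsilon)/4$, then for every $G\in\mathcal C$,*

$$\bar Q(G)>\tfrac12\ \Rightarrow\ P(G)>h,\qquad P(G)>1-h\ \Rightarrow\ \bar Q(G)>\tfrac12.$$

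**Proof:** By (10), $|\bar Q(G)-P(G)|\le\varepsilon+\xi_n$ on $\mathcal C$. Each covariance in $D$ is one such probability minus a product of two others, which gives the first claim. For the second, $Q(G)-Q(G^c)$ differs from $2P(G)-1$ by at most $\varepsilon+2\xi_n\le1-2h$. □

**Lemma 8** *For every smooth compactly supported $g$ on $R^q$ there is $C_g$ such that*

$$|\mathrm{cov}_{\bar Q}(f(r_\beta),g(z))|\le C_g\,D(Q,\beta)\int|f'|$$

*for all $Q$, all $\beta$ and all smooth compactly supported $f$ on $R$.*

**Proof:** We use the classical decomposition into plane waves. Fourier inversion in polar coordinates gives $g(z)=\int_{\|\theta\|=1}h_\theta(\theta'z)\,d\theta$, where

$$h_\theta(s)=\frac1{2(2\pi)^q}\int_R|u|^{q-1}\hat g(u\theta)\,e^{ius}\,du.$$

The function $u|u|^{q-1}\hat g(u\theta)$ is continuously differentiable in $u$. It and its derivative are bounded in $L_2$, uniformly in $\theta$. By Plancherel's theorem, $\int(1+s^2)|h_\theta'(s)|^2ds$ is uniformly bounded. By the Cauchy–Schwarz inequality, so is $\int|h_\theta'|$. Since $h_\theta$ vanishes at infinity,

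$$g(z)=\iint h_\theta'(s)\,1\{\theta'z\ge s\}\,ds\,d\theta,\qquad f(r)=\int f'(t)\,1\{r\ge t\}\,dt.$$

Insert both formulas into the covariance and apply Fubini's theorem. □

**Lemma 9** *Let $Q$ be a finite measure with $P\wedge Q\ne0$. With extra randomization, an i.i.d. sample of size $n$ from $P$ can be turned into an i.i.d. sample of size $\lfloor n\|Q\|\rfloor$ from $\bar Q$ by*

$$n\|(P-Q)_+\|+O_P(\sqrt n)\ \text{ deletions and }\ n\|(Q-P)_+\|+O_P(\sqrt n)\ \text{ insertions}.$$

*The remainders are uniform in $P$ and $Q$. If $Q\ge P$, deletions can be avoided with probability tending to one, by changing the sample size by an arbitrarily small fixed proportion. If $Q\le P$, the same holds for insertions.*

**Proof:** Put $K=P\wedge Q$. Mark each observation independently with probability $dK/dP$. The number $k_1$ of marked observations is binomial with parameters $n$ and $\|K\|$. Given $k_1$, they are i.i.d. from $\bar K$. Extend them by fresh draws to an infinite i.i.d. sequence from $\bar K$.

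Let $N=\lfloor\theta n\|Q\|\rfloor$ and fill $N$ places independently. With probability $\|K\|/\|Q\|$ a place receives the next term of this sequence. Otherwise it receives a fresh draw from the normalized measure $Q-K$. The result is i.i.d. from $\bar Q$.

Let $k_2$ be the binomial number of places of the first kind. The new sample contains $\min(k_1,k_2)$ original observations. For $\theta=1$, both counts have mean $n\|K\|+O(1)$ and variance at most $n$. This gives the first claim.

If $Q\ge P$, then $k_1=n$, and any $\theta>1$ gives $k_2\ge n$ with probability tending to one. If $Q\le P$, then $k_2=N$, and any $\theta\in(0,1)$ gives $k_1\ge N$ with probability tending to one. □
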